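\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}
\begin{frontmatter}
\title{Additive Approximation of Seats in Election Control via Social
Influence on Networks of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A party that campaigns on a social network selects a few seed voters. Its
message spreads from them in a random cascade, and the voters it reaches revise
their rankings. Abouei Mehrizi and D'Angelo proved that, in an election with $k$
winners, the best possible gain in seats is $\NP$-hard to approximate within any
factor. Their algorithms optimize votes instead.

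We show that on networks of bounded treewidth the expected number of seats can
be optimized up to a small additive error, without extra seeds. Fix the
treewidth, $\epsilon>0$, and the numbers of parties and messages. For
polynomially bounded integer scores, a deterministic algorithm finds a campaign
within $\epsilon k$ seats of the optimum in time $2^{k\polylog N}$, where $N$ is
the size of the election. With a fixed number of candidates the time is
quasi-polynomial, and the result extends to all hyperplane voting rules and to
campaigns with separate messages for each candidate.

We also show why such restrictions are needed. Unless $\NP$ has quasi-polynomial
algorithms, the only minor-closed classes of networks with a quasi-polynomial
additive scheme are those of bounded treewidth. Under the Exponential Time
Hypothesis, the dependence on $k$ must be exponential even on forests of stars.
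\end{abstract}

\begin{keyword}
Computational Social Choice \sep Election Control \sep Social Influence \sep
Approximation Schemes \sep Treewidth.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Political campaigns use social media to reach many voters through a few
influential ones. The election control problem models this as follows. A
campaign picks at most $B$ seeds in a network of voters, a random diffusion
starts from them, and each voter who is reached changes its ballot. The question
is how well the seeds can be chosen by an efficient algorithm.

For parliamentary elections, Abouei Mehrizi and D'Angelo~\cite{AD20} gave two
answers. The gain in \emph{seats} is $\NP$-hard to approximate within any
factor, while the gain in \emph{votes} can be approximated within a constant
factor. They proposed votes as a substitute for seats, and raised the problem of
campaigns that spread a different message for each candidate from different
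seeds. In later work on restricted networks~\cite{AD20b}, their algorithms again
optimize votes.

Votes can be a poor substitute. One missing vote may cost a seat, so even a very
good approximation of the scores says little about the outcome. Moreover, the
expected number of seats depends on the joint distribution of all the scores,
which are sums of dependent random variables. In this paper we ask on which
networks the seats themselves can be optimized. For additive error,
quasi-polynomial time and a fixed number of seats, we answer this for all
minor-closed classes, under a standard complexity assumption.

\paragraph{Our results}
Consider an election with $n$ voters and $k$ seats. Call a campaign
\emph{$\epsilon$-optimal} if it respects the budget and its value is at most
$\epsilon k$ below the optimum.

Our main result is Theorem~\ref{thm:main}. Fix $\epsilon$, the treewidth of the
network, and the numbers of parties and messages, and let the scores be
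polynomially bounded integers. Then an $\epsilon$-optimal campaign can be
computed deterministically in time $2^{k\polylog N}$, where $N$ is the size of
the election. This holds for all four objectives of~\cite{AD20}, with arbitrary
edge weights and no assumption on how close the races are. If there are only
polylogarithmically many types of voters, the time is quasi-polynomial for
every $k$.

When the number of candidates is fixed too, more is true
(Theorem~\ref{thm:hyper}). In quasi-polynomial time we can maximize the
expectation of any $[0,1]$-valued function of the elected committee, such as the
indicator of a majority, within additive error $1/\polylog n$. The voting rule
may be any hyperplane rule, and there may be separate messages for and against
each candidate. This gives an additive scheme, on networks of bounded treewidth,
for the multi-message problem raised in~\cite{AD20}, provided that a ballot
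depends only on the set of messages received.

We complement the algorithm with lower bounds for two parties, one message and
plurality. We write ETH for the Exponential Time Hypothesis.
\begin{itemize}
\item On planar networks it is $\NP$-hard to decide whether all the seats can be
moved or none. So, unless $\NP$ has quasi-polynomial algorithms, no minor-closed
class of unbounded treewidth has a quasi-polynomial additive scheme.
\item Under ETH, constructive control needs time exponential in $k$, even on
forests of stars.
\item For one seat, the problem is $\NP$-hard with constant $\epsilon$ on
treewidth $O(\log^2 n)$, and with $\epsilon=n^{-7}$ on forests. Under ETH,
polynomial time does not suffice for error $1/\polylog n$ on forests.
\end{itemize}
We do not obtain polynomial time for fixed $k$ and fixed $\epsilon$, and our
lower bounds do not exclude it.

\paragraph{Outline}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model}
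defines the problems. The lower bounds are in Section~\ref{sec:hard}, the
algorithm is in Section~\ref{sec:alg}, and Section~\ref{sec:concl} lists open
questions.

\section{Related Works}
\label{sec:related}

Kempe, Kleinberg and Tardos~\cite{KKT} showed that the greedy algorithm
approximates the expected size of a cascade within $1-1/e-\epsilon$. Wilder and
Vorobeychik~\cite{WV} brought this model to single-winner elections. They
approximated the margin in votes within a constant factor and proved that the
probability of victory is inapproximable. Their algorithm for that probability
is compared with an optimum that must win by a larger margin. Cor\`o et
al.~\cite{CCDP} treated the margin in votes for general scoring rules under
linear thresholds. Castiglioni et al.~\cite{CFGL} studied messages on several
candidates and proved strong inapproximability results.

The closest works are those of Abouei Mehrizi and D'Angelo. We use the model and
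objectives of~\cite{AD20}. The sequel~\cite{AD20b} gives multiplicative hardness
results for restricted cases, including arborescences, and dynamic programs for
straight-party voting on trees. Tree structure has also been used to approximate
the expected spread~\cite{BKS}, and bounded treewidth to solve deterministic
problems such as target set selection~\cite{BHLN} and participation control in
polls~\cite{DDS}. We are not aware of an earlier approximation scheme for
expected seats or for the probability of victory, even on trees.

Our method starts from an idea of Li and Deshpande~\cite{LD} in stochastic
optimization: approximate the utility by a short sum of exponentials, and keep
track of the expectation of each one. They treat sums of independent variables,
and their result for threshold utilities relaxes the threshold by a factor
$1+\epsilon$. For stochastic knapsack with independent sizes, that relaxation
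was removed by De~\cite{De} in special cases and by De, Khanna and
White~\cite{DKW}. Diakonikolas, Kane and Stewart~\cite{DKS} used Fourier
sparsity and dynamic programming to cover Poisson multinomial distributions. We
need several exact thresholds at once, and our summands are dependent. To get a
short sum we sample Fourier coefficients, a classical device~\cite{BS,Gro}.

\section{Multi-winner Election Control}
\label{sec:model}

\paragraph{Model for influence diffusion}
The network is a directed graph $G=(V,E)$ on $n\ge2$ voters, with rational
weights $b_{uv}\in[0,1]$. We use the Independent Cascade Model in its live-edge
form~\cite{KKT}. Each edge $(u,v)$ is live with probability $b_{uv}$,
independently, and a voter is active if a path of live edges, possibly empty,
leads to it from a seed. An edge of weight $1$ is \emph{sure}. Treewidth,
planarity and minors refer to the underlying undirected graph. We write $\log$
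for the logarithm to base $2$.

\paragraph{Model for multi-winner election control}
There are $t\ge2$ parties $C_1,\dots,C_t$ with $k$ candidates each, so there are
$m=tk$ candidates. The target party is $C_1$. Each voter ranks all candidates
and gives $f(i)$ points to the one in position $i$, where $f$ is nonnegative,
non-increasing and not constant. Under plurality, $f(1)=1$ and all other values
are $0$. The $k$ candidates with the highest scores win. Ties follow a fixed
order in which $C_1$ comes first.

A \emph{constructive} message changes the ballot of each active voter as
follows. Every target candidate with an opponent somewhere above it rises by one
position, the other target candidates stay in place, and the opponents fill the
remaining positions in their original order. A \emph{destructive} message is the
mirror image: every target candidate with an opponent below it falls by one
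position.

Our algorithm works in a more general model with $q\ge1$ messages. A campaign is
a tuple $S=(S_1,\dots,S_q)$ of seed sets. Its size is $\sum_j|S_j|$, and it is
\emph{feasible} if its size is at most $B\le qn$. The messages spread by
independent cascades, and $J_v\subseteq[q]$ is the random set of messages that
reach $v$. For each $v$ and each $J\subseteq[q]$, the input specifies the ballot
that $v$ casts when $J_v=J$. These ballots are arbitrary. The model
of~\cite{AD20} has $q=1$, and $q=2m$ allows one message for and one against each
candidate.

\paragraph{Objective Functions}
Let $\F(C_i,S)$ be the expected number of winners from $C_i$ under campaign $S$,
and let
\[
\mathcal{M}(S)=\F(C_1,S)-\max_{i>1}\F(C_i,S).
\]
The \emph{difference of winners} is $\F(C_1,S)-\F(C_1,\emptyset)$, and the
\emph{margin of victory} is $\mathcal{M}(S)-\mathcal{M}(\emptyset)$. The
constructive problems CDW and CMEC ask to maximize these two quantities,
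respectively, over feasible campaigns. The destructive problems DDW and DMEC ask
to maximize their negatives. For $\epsilon\in(0,1)$, a feasible campaign is
\emph{$\epsilon$-optimal} if its value is at least the optimum minus
$\epsilon k$.

\section{Hardness Results}
\label{sec:hard}

Throughout this section $t=2$, $q=1$, and the rule is plurality. With two
parties the margin of victory is twice the difference of winners, so it suffices
to consider the latter.

The \emph{gaining party} is $C_1$ in the constructive case and $C_2$ in the
destructive case. We write $c_i$ for its candidates and $\bar c_i$ for those of
the other party. A voter is \emph{loyal} to $c_i$ if it ranks $c_i$ first, and
then activation does not change its vote. It is an \emph{$i$-swing} voter if it
ranks $\bar c_i$ first and $c_i$ second, and then activation moves its vote to
$c_i$. A \emph{follower} of $v$ is a voter whose only edge is a sure edge
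from $v$.

\paragraph{Planar networks}
We first make every seat depend on the same covering condition, much as in the
hardness proof of~\cite{AD20}.

\begin{thrm}
\label{thm:planar}
For every fixed $k\ge1$, in both the constructive and the destructive case, it
is $\NP$-hard to distinguish planar networks with sure edges on which a feasible
campaign moves all $k$ seats from those on which none moves any seat.
\end{thrm}

\begin{proof}
We reduce from vertex cover on planar graphs~\cite{GJS}. Let $H$ have $\nu$
vertices and $\mu\ge1$ edges, and let $B$ be the size of the cover sought. For
each $i\in[k]$, create $\nu$ voters loyal to $c_i$ and $\nu+2\mu$ voters that
are $i$-swing. In the destructive case create one $i$-swing voter fewer.
Identify the voters loyal to $c_1$ with the vertices of $H$. For each $i$ and
each edge $e$ of $H$, a distinct $i$-swing voter receives sure edges from both
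ends of $e$. All other voters are isolated. The network is planar.

Let $y_i$ be the number of active $i$-swing voters. In both cases, $c_i$ beats
$\bar c_j$ if and only if $y_i+y_j\ge2\mu$. So the gaining party has no seat
initially, and seeding a vertex cover gives it all $k$ seats.

Conversely, if it wins a seat then $y_i\ge\mu$ for some $i$. Suppose that $B'$
seeds are vertices of $H$. The other seeds activate only themselves, so these
$B'$ vertices miss at most $B-B'$ edges. Adding one end of each missed edge
gives a vertex cover of size at most $B$.
\end{proof}

\paragraph{Many seats}
On a forest of stars, each seat can express one linear inequality in the seeds.
An error-correcting code turns one violated equation into many violated
inequalities. We use that, under ETH, 3-SAT with $\nu$ variables and $\mu$
clauses has no $2^{o(\nu+\mu)}$-time algorithm~\cite{IPZ}.

\begin{thrm}
\label{thm:seats}
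If $k$ is part of the input, computing a $\frac15$-optimal campaign for CDW or
CMEC is $\NP$-hard on forests of stars with sure edges. Under ETH it cannot be
done in time $2^{o(k)}$, even when $n\le k^{O(1)}$.
\end{thrm}

\begin{proof}
Given a 3-CNF formula, introduce a $0/1$ unknown $y_\ell$ for each literal, with
one equation $y_\ell+y_{\neg\ell}=1$ per variable. For each clause introduce
three more $0/1$ unknowns $z_1,z_2,z_3$ and the equations
\[
z_1+z_2+z_3=1,\qquad \sum_{\ell\text{ in the clause}}y_\ell=z_1+2z_2+3z_3 .
\]
This system of $u=\nu+2\mu$ equations is solvable exactly when the formula is
satisfiable, and each solution has exactly $B=\nu+\mu$ ones. Write $y$ for the
vector of all unknowns and $e_1(y),\dots,e_u(y)\in[-6,6]$ for the residuals of
the equations.

Choose a prime $p=O(u)$ with $p\ge\max\{2u,7\}$, and consider the $4u$
inequalities
\[
\pm\sum_{j=1}^{u}(a^{j-1}\bmod p)\,e_j(y)\ge0,\qquad a=1,\dots,2u .
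\]
A solution satisfies all of them. For any other $0/1$ vector, the polynomial
$\sum_je_j(y)X^{j-1}$ is nonzero modulo $p$ and has fewer than $u$ roots. Then
more than $u$ of the sums are nonzero, so fewer than $3u$ inequalities hold.
Write the $i$th inequality as $\sum_jg_{ij}y_j\ge h_i$, with integers
$|g_{ij}|,|h_i|\le\Gamma=u^{O(1)}$.

Put $\Lambda=B(\Gamma+1)+1$, $\theta=B\Lambda+\Gamma$ and $k=4u+1$, and number
the candidates of each party from $0$ to $4u$. The voters are as follows.
\begin{itemize}
\item Each $\bar c_i$ has $\theta$ isolated voters who rank it first and rank
another member of its party second.
\item Each $c_i$ with $i\ge1$ has $\Gamma-h_i$ isolated loyal voters.
\item Each unknown $y_j$ has a \emph{center}, who ranks $\bar c_0$ first and
$\bar c_1$ second. For each $i\ge1$, this center has $\Lambda+g_{ij}$ followers
who rank $\bar c_0$ first and $c_i$ second.
\end{itemize}
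Under every campaign, $c_0$ scores $0$, $\bar c_0$ scores at least $\theta$, and
all other opponents score exactly $\theta$. Hence $c_i$ wins if and only if it
scores at least $\theta$.

If fewer than $B$ centers are seeded, each $c_i$ scores at most
$(B-1)(\Lambda+\Gamma)+2\Gamma+B=\theta-1$. If the seeds are $B$ centers, with
indicator vector $y$, then $c_i$ scores $\theta+\sum_jg_{ij}y_j-h_i$ for
$i\ge1$. So the optimum is $4u$ if the formula is satisfiable and is below $3u$
otherwise. Since $k/5\le u$, a $\frac15$-optimal campaign decides which is the
case.
\end{proof}

\paragraph{Growing treewidth and small error}
Random cascades create two further obstacles, already for one seat. In the
first, a few randomly activated hubs select one constraint out of exponentially
many. The set system that does this is the polynomial design of Nisan and
Wigderson, with an intersection estimate as in Hartman and Raz~\cite{NW,HR}. In
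the second, pairs of rare events count the edges among the seeds.

\begin{thrm}
\label{thm:one}
Let $k=1$. There is a constant $\epsilon_0>0$ such that, for each of the four
problems, it is $\NP$-hard to compute
\begin{itemize}
\item[(a)] an $\epsilon_0$-optimal campaign on networks of treewidth
$O(\log^2n)$;
\item[(b)] an $n^{-7}$-optimal campaign on forests.
\end{itemize}
\end{thrm}

\begin{proof}
In each part we describe a network, its swing voters and a threshold
$\theta\ge1$. All other voters are loyal. We then add isolated voters until the
swing voters outnumber the loyal ones by $2\theta$, or by $2\theta-1$ in the
destructive case. The value of a campaign is then the probability that at least
$\theta$ swing voters are active. An isolated voter is active only if it is
seeded.

(a) For some constant $\gamma>0$, it is $\NP$-hard to distinguish graphs that
have a vertex cover of size $B$ from graphs in which every $B$ vertices miss at
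least a $\gamma$ fraction of the edges~\cite{Pet}. Let $H$ be such a graph, with
$\mu\ge2$ edges. Choose a prime $p=O(\log\mu)$ with $p\ge2\log\mu+8$. Let
$\Delta$ be minimal with $p^\Delta\ge\mu$, and put
$h=\lceil\log(6p^\Delta)\rceil$. Then $h\le\log(12p\mu)\le p$. Assign to each
edge of $H$ its own $\lfloor p^\Delta/\mu\rfloor\ge p^\Delta/(2\mu)$ polynomials
over $\mathbb{F}_p$ of degree less than $\Delta$.

The network has a root, a center for each vertex of $H$, and a hub for each pair
in $[h]\times\mathbb{F}_p$. The root has an edge of weight $1/2$ to each hub.
For each assigned polynomial $g$, create four swing voters, each with sure edges
from the $h$ hubs $(a,g(a))$. If $g$ belongs to the edge $\{i,j\}$, one of the
four also has a sure edge from center $i$, and another from center $j$. Let $Y$
be the total number of these voters, and put $\Lambda=Y+B+2$. The root has
$2\Lambda$ swing followers and each center has $\Lambda$. The budget is $B+1$,
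and $\theta=(B+2)\Lambda+Y-3$. Deleting the hubs leaves a forest, so the
treewidth is at most $hp+1=O(\log^2n)$.

Unless the seeds are the root and $B$ centers, at most
$(B+1)\Lambda+Y+B+1<\theta$ swing voters are active. So suppose that they are.
The campaign succeeds if and only if at most three of the $Y$ voters are
inactive. Call $g$ \emph{exposed} if all its hubs are inactive. An exposed $g$
leaves two voters inactive, plus one for each unseeded end of its edge. Hence
the campaign succeeds exactly when no polynomial is exposed, or just one is
exposed and its edge is covered.

Let $A(g,g')$ be the number of points of $[h]$ at which $g$ and $g'$ agree. At
most $p^{\Delta-j}$ polynomials $g'\ne g$ agree with $g$ on a given set of $j$
points. Counting the subsets of each agreement set gives
\[
\sum_{g'\ne g}2^{A(g,g')}\le\sum_{j=0}^h\binom hj p^{\Delta-j}\le3p^\Delta .
\]
Given that $g$ is exposed, $g'$ is exposed with probability $2^{A(g,g')-h}$, so
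some other polynomial is exposed with probability at most $1/2$. Thus $g$ is the
only exposed polynomial with probability at least $2^{-h-1}\ge1/(24p^\Delta)$.
These events are disjoint, so each uncovered edge lowers the value by at least
$1/(48\mu)$, and a vertex cover has value at least $1/48$.

Take $\epsilon_0<\gamma/48$. If $H$ has a vertex cover of size $B$, an
$\epsilon_0$-optimal campaign yields $B$ vertices that miss less than a $\gamma$
fraction of the edges. This distinguishes the two cases.

(b) We decide whether a graph $H$ with at least $B$ vertices has a clique of
size $B\ge2$. Number its edges $a=1,\dots,\mu$, order the ends of each edge, and
put $K=3\mu$, $Q=2\mu B$ and $p=Q^{-3}$. For each vertex $i$, create a center
with edges of weight $p$ to $2\mu$ \emph{triggers} $(i,a,\pm)$. Trigger
$(i,a,+)$ has $K+3a$ swing followers, and one more if $i$ is the first end of
$a$. Trigger $(i,a,-)$ has $K-3a$ swing followers, and one more if $i$ is the
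second end of $a$. Each center has $\Lambda$ swing followers, where $\Lambda$ is
$B+1$ plus the total number of followers of triggers. The budget is $B$, and
$\theta=B\Lambda+2K+2$.

A campaign has value $0$ unless it seeds $B$ centers. If it does, $Q$ triggers
fire independently, and they must supply $2K+2$ voters. One trigger is never
enough. Two triggers are enough if their offsets $\pm3a$ have a positive sum,
and are not enough if the sum is negative. The number of pairs with positive sum
does not depend on which centers are seeded. A pair with sum zero has the form
$(i,a,+),(j,a,-)$, and it is enough exactly when $i$ and $j$ are the first and
second ends of $a$. So the number of successful pairs is a constant plus the
number of edges among the seeded vertices.

A given pair fires alone with probability $p^2(1-p)^{Q-2}\ge\frac34p^2$. Three
or more triggers fire with probability at most $(Qp)^3/6=p^2/6$. Therefore a
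clique beats every campaign that is not a clique by more than
$p^2/2\ge n^{-7}$, where we use $n\ge Q$.
\end{proof}

\begin{corollary}
\label{cor:pad}
Assume ETH and let $k=1$. For every $a\ge1$ there is a constant $c$ such that
neither of the following can be computed in time $2^{(\log n)^a}$: a
$(\log n)^{-c}$-optimal campaign on forests, or an $\epsilon_0$-optimal campaign
on networks of treewidth at most $c(\log\log n)^2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:one} turns a 3-CNF formula of size $s$ into a forest with
required error $s^{-O(1)}$, or into a network of treewidth $O(\log^2s)$. Add
equally many isolated loyal and swing voters until $\log n=\Theta(s^{1/(2a)})$.
Both reductions remain valid, the parameters have the stated form, and the
assumed algorithm decides the formula in time $2^{O(\sqrt s)}$.
\end{proof}

\section{Networks of Bounded Treewidth}
\label{sec:alg}

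We first describe the idea. A dynamic program could store the distribution of
the scores in each part of the network, but there are exponentially many such
distributions. It could store coarse summaries instead, but their errors would
accumulate over a linear number of merges.

We store a few values of the characteristic function. They obey an exact
recurrence, and they are few enough to be kept at inverse polynomial precision.
For this to work, the objective must be close to a short trigonometric sum at
\emph{every} score vector, including exact ties. We prove this first, then give
the dynamic program, and finally apply both to elections.

\paragraph{Sparse approximation of comparisons}
Let $X$ be a finite set of integer vectors and let $M\ge4$ be a power of two.
Let $\HH$ be a nonempty finite set of linear forms with integer coefficients
such that $|\ell(x)|<M/2$ for all $\ell\in\HH$ and $x\in X$.

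A \emph{comparison tree} is a decision tree whose nodes test whether
$\ell(x)\ge0$ for some $\ell\in\HH$, and whose leaves hold values in $[0,1]$. A
\emph{$D$-mixture} is a convex combination of functions computed by comparison
trees of depth at most $D$. A \emph{wave of order $D$} is a function
\[
\psi(x)=\cos\Big(\frac{2\pi}{M}\Big(\xi_0+\sum_{j=1}^D\xi_j\ell_j(x)\Big)\Big),
\qquad \xi_j\in\mathbb{Z}_M,\quad\ell_j\in\HH .
\]
There are at most $M(M|\HH|)^D$ such waves. For $D\ge1$ and $\delta\in(0,1)$,
put
\begin{equation}
\label{eq:Lr}
L=(4\log M)^D,\qquad r=\big\lceil2L^2\delta^{-2}\ln(4|X|)\big\rceil .
\end{equation}

\begin{lemma}
\label{lem:waves}
For every $D$-mixture $\Phi$ there are waves $\psi_1,\dots,\psi_r$ of order $D$
such that $\big|\Phi(x)-\frac Lr\sum_{i=1}^r\psi_i(x)\big|\le\delta$ for all
$x\in X$.
\end{lemma}

\begin{proof}
Let $K_j$ be the convex hull of the waves of order $j$. Then $K_0$ consists of
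the constants in $[-1,1]$, and $K_j\subseteq K_{j+1}$. Shifting $\xi_0$ by $M/2$
negates a wave, and shifting it by $-M/4$ turns the cosine into a sine. Since
$2\cos a\cos b=\cos(a+b)+\cos(a-b)$, the product of a member of $K_1$ and a
member of $K_j$ lies in $K_{j+1}$.

Each of the conditions $\ell(x)\ge0$ and $\ell(x)<0$ says that $\ell(x)\bmod M$
lies in an interval of $M/2$ residues. Write the indicator of such an interval
as $\sum_\xi c_\xi e^{2\pi\mathrm{i}\xi y/M}$, where $-M/2<\xi\le M/2$. Then
$c_0=1/2$, and for $\xi\ne0$ the geometric series gives
\[
|c_\xi|\le\frac1{M|\sin(\pi\xi/M)|}\le\frac1{2|\xi|}.
\]
So $\sum_\xi|c_\xi|\le1+\ln M$. Taking real parts expresses the indicator by
cosines and sines whose coefficients have total absolute value at most
$\sqrt2(1+\ln M)\le2\log M$. Hence $\mathbf 1_{\ell\ge0}$ and
$\mathbf 1_{\ell<0}$ lie in $(2\log M)K_1$.

A tree with test $\ell$ at the root computes
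$\mathbf 1_{\ell\ge0}\Phi'+\mathbf 1_{\ell<0}\Phi''$, where $\Phi'$ and $\Phi''$
have smaller depth. By induction, every tree of depth at most $D$ lies in
$LK_D$, and by convexity so does $\Phi$.

Thus $\Phi=L\,\E[\psi]$ for a random wave $\psi$. Draw $r$ independent copies.
By Hoeffding's inequality, the error at a given $x$ exceeds $\delta$ with
probability at most $2\exp(-r\delta^2/(2L^2))\le1/(2|X|)$. A union bound over
$X$ finishes the proof.
\end{proof}

\paragraph{The dynamic program}
From now on $G$ has treewidth at most $w\ge1$, and running times omit a factor
polynomial in the length of the input. Suppose that a root of unity
$\chi_i(v,J)$ is given for each $i\in[r']$, $v\in V$ and $J\subseteq[q]$. For a
campaign $S$, define the vector $Z(S)$ by
\[
Z_i(S)=\E\Big[\prod_{v\in V}\chi_i(v,J_v)\Big].
\]

\begin{lemma}
\label{lem:dp}
Given $\eta\in(0,1)$, in time $(n/\eta)^{r'2^{O(qw^2)}}$ one can compute a list
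$\mathcal L$ of feasible campaigns and vectors $\tilde Z(S)$, $S\in\mathcal L$,
such that
\begin{itemize}
\item[(i)] $\|\tilde Z(S)-Z(S)\|_\infty\le\eta$ for each $S\in\mathcal L$;
\item[(ii)] for each feasible $S^*$, some $S\in\mathcal L$ has
$\|\tilde Z(S)-Z(S^*)\|_\infty\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Replace each $\chi_i(v,J)$ by a number within distance $\eta/(2n)$ of it that
has modulus at most $1$ and rational real and imaginary parts. Let $\tilde Z$ be
defined from these numbers. Then $\|\tilde Z(S)-Z(S)\|_\infty\le\eta/2$ for
every campaign, which gives (i). We use the new numbers from now on.

\emph{Decomposition.}
Call the voters and the edges \emph{items}. A voter touches itself, and an edge
touches its two ends. Compute a rooted tree decomposition of width
$w$~\cite{Bod}, and attach each item as a new leaf to a bag that contains the
voters it touches. Delete branches without items, duplicate bags with more than
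two children, and suppress nodes with one child. This gives a binary tree whose
leaves are the $I=n+|E|$ items.

For a node $\tau$, let $V_\tau$ be the set of voters that are items below
$\tau$. Its \emph{boundary} $\partial\tau$ is the set of voters touched both by
an item below $\tau$ and by an item not below $\tau$. The boundary of an inner
node lies in its bag, and that of a leaf has at most two voters. So
$|\partial\tau|\le w+1$.

\emph{Tables.}
Add a source $s$. Regard the choice $v\in S_j$ as an edge $(s,v)$ that is live
for message $j$ and belongs to the item $v$. A \emph{partial campaign} at $\tau$
fixes these choices for $V_\tau$. A \emph{$j$-path in $\tau$} is a directed
path, possibly empty, whose edges are live for $j$ and belong to items below
$\tau$.

The \emph{interface} $R_\tau$ is the random set of triples $(j,u,v)$, with
$u\in\partial\tau\cup\{s\}$ and $v\in\partial\tau$, for which there is a
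$j$-path in $\tau$ from $u$ to $v$. A \emph{context} $\alpha$ assigns a set of
messages to each voter in $\partial\tau$. There are at most
$\rho=2^{q(w+2)^2}$ interfaces and at most $\rho$ contexts. Let
$J_v^\tau(\alpha)$ be the set of messages $j$ for which a $j$-path in $\tau$
leads to $v$ from $s$, or from some $u\in\partial\tau$ with $j\in\alpha(u)$. The
\emph{table} of a partial campaign is
\[
T[i,\alpha,R]=\E\Big[\mathbf 1_{R_\tau=R}\prod_{v\in V_\tau}
\chi_i\big(v,J_v^\tau(\alpha)\big)\Big].
\]
The root has an empty boundary, so its table is $\tilde Z(S)$. For arrays of
this shape we use the norm
\[
\|T\|=\sum_R\max_{i,\alpha}\big|T[i,\alpha,R]\big| .
\]
Every table has norm at most $\sum_R\Pr[R_\tau=R]=1$.

\emph{Recurrence.}
Let $\tau$ have children $\tau_1$ and $\tau_2$. We have
$\partial\tau\subseteq\partial\tau_1\cup\partial\tau_2$, and a voter touched
from both children lies in both of their boundaries. Consider a $j$-path in
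$\tau$ between two points of $\{s\}\cup\partial\tau_1\cup\partial\tau_2$, and
cut it into maximal segments that lie in one child. Each segment is recorded in
the interface of that child. So reachability among these points is obtained from
$R_{\tau_1}$ and $R_{\tau_2}$ by transitive closure, one message at a time.

In particular, $R_\tau=R_{\tau_1}\circ R_{\tau_2}$ for a fixed operation
$\circ$. Likewise, for $a=1,2$, the context
\[
\alpha_a(u)=J_u^\tau(\alpha),\qquad u\in\partial\tau_a,
\]
is a fixed function of $(\alpha,R_{\tau_1},R_{\tau_2})$.

We claim that $J_v^\tau(\alpha)=J_v^{\tau_a}(\alpha_a)$ for $v\in V_{\tau_a}$.
The inclusion $\supseteq$ follows by concatenating paths. For the other one,
take a path that witnesses $j\in J_v^\tau(\alpha)$, and its longest final
segment in $\tau_a$, which may be empty. If the segment starts at $s$, we are
done. Otherwise it starts at a voter $u$ touched from $\tau_a$. This voter lies
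in $\partial\tau$ or is entered by an edge of the other child. In both cases
$u\in\partial\tau_a$ and $j\in\alpha_a(u)$, which proves the claim.

The live edges below the two children are independent. So if two partial
campaigns at the children have tables $T_1$ and $T_2$, their union has the table
\[
(T_1\otimes T_2)[i,\alpha,R]=\sum_{R_1\circ R_2=R}
T_1[i,\alpha_1,R_1]\;T_2[i,\alpha_2,R_2],
\]
where $\alpha_1$ and $\alpha_2$ are computed from $(\alpha,R_1,R_2)$. This
operation is bilinear, and $\|T_1\otimes T_2\|\le\|T_1\|\,\|T_2\|$ for arbitrary
arrays. As tables have norm at most $1$, any four tables satisfy
\begin{equation}
\label{eq:add}
\|T_1\otimes T_2-T_1'\otimes T_2'\|\le\|T_1-T_1'\|+\|T_2-T_2'\| .
\end{equation}

\emph{Pruning.}
Put $\gamma=\eta/(4\rho I)$. At a leaf, list all partial campaigns of size at
most $B$. At an inner node, form all unions of size at most $B$ of one listed
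campaign from each child, and compute their tables exactly. Group the unions by
their size and by their tables, with real and imaginary parts rounded down to
multiples of $\gamma$. Keep one campaign from each group. Two tables in one
group are within distance $2\gamma\rho$.

Fix a feasible $S^*$. By induction and~\eqref{eq:add}, a node whose subtree has
$z$ inner nodes lists a campaign that has the same size as the restriction of
$S^*$ and whose table is within $2\gamma\rho z$ of the table of that
restriction. At the root this distance is at most $\eta/2$, which gives (ii).

Each list has at most $(B+1)(2/\gamma+2)^{2r'\rho^2}$ members. Table entries are
rationals of polynomial length, since the product of the denominators of all
edge weights (once per message) and all factors $\chi_i(v,J)$ is a common
denominator. The time bound follows.
\end{proof}

We now combine the two lemmas. Suppose that voter $v$ contributes an integer
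vector $x(v,J)$ when it receives the messages $J$. Suppose also that the
\emph{tally} $x=\sum_vx(v,J_v)$ always lies in $X$, which is given as a list. We
write $\E_S$ for expectation under campaign $S$.

\begin{lemma}
\label{lem:net}
Let $\Phi_1,\dots,\Phi_\kappa:X\to[0,1]$ be computable in polynomial time, each
within $\delta$ of a $D$-mixture on all of $X$. With $r$ as in~\eqref{eq:Lr}, in
time
\[
\exp\!\big(2^{O(qw^2)}\,\kappa rD\log(nM|\HH|/\delta)\big)
\]
one can compute a list of feasible campaigns $S$, with estimates
$\tilde\Phi_i(S)$, such that
\begin{itemize}
\item[(i)] $|\tilde\Phi_i(S)-\E_S\Phi_i(x)|\le4\delta$ for all listed $S$ and
all $i$;
\item[(ii)] for each feasible $S^*$, some listed $S$ has
$|\tilde\Phi_i(S)-\E_{S^*}\Phi_i(x)|\le4\delta$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:waves}, each $\Phi_i$ is within $2\delta$ of a sum
$\frac Lr\sum_{j=1}^r\psi_{ij}$ of waves of order $D$. Try all $r$-tuples of
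waves, and compute the largest error on $X$ to precision $\delta/2$. This finds
such a sum $P_i$ with $|P_i-\Phi_i|\le3\delta$ on $X$.

The forms in $\HH$ are linear. So a wave evaluated at the tally is the real part
of a product $\prod_v\chi(v,J_v)$ of $M$th roots of unity, where the phase
$\xi_0$ is included in the factor of one voter. Apply Lemma~\ref{lem:dp} to
these $r'=\kappa r$ products with $\eta=\delta/L$, and put
$\tilde\Phi_i(S)=\frac Lr\sum_j\operatorname{Re}\tilde Z_{ij}(S)$. The two parts
of that lemma give (i) and (ii) for $P_i$ with error $\delta$, and hence for
$\Phi_i$ with error $4\delta$. The time bound follows from $|X|\le e^r$ and
$L\le M^{2D}$.
\end{proof}

\paragraph{Seats under scoring rules}
Finding the winners takes a number of comparisons linear in $k$, and $r$ is
exponential in the depth. A direct use of Lemma~\ref{lem:net} would therefore be
doubly exponential in $k$. We avoid this by holding a small election among a
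random sample of the candidates.

Let $f$ take integer values, and put $N=n+m+f(1)$. Let $x(v,J)\in\mathbb{Z}^m$
be the vector of points that $v$ gives when it receives $J$. The \emph{rank} $d$
of the election is the dimension of the span of the vectors
$x(v,J)-x(v,\emptyset)$. Always $d\le tk$. Say that two voters have the same
\emph{type} if they cast the same ballot for every $J$. Then $d$ is also at most
$2^q$ times the number of types.

\begin{thrm}
\label{thm:main}
Consider elections with $t$ parties, $k$ seats, $q$ messages, an integer scoring
function and rank $d\le tk$, on networks of treewidth at most $w$. For each of
CDW, DDW, CMEC and DMEC, a deterministic algorithm computes an
$\epsilon$-optimal campaign in time
\[
\exp\!\Big(2^{O(qw^2)}\,(d+1)\,\epsilon^{-3}\,
(\log N)^{O(t\min\{k,\,\epsilon^{-2}\})}\Big)
\]
times a polynomial in the input length. For fixed $t,q,w$ and $\epsilon$, the
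displayed bound is at most $2^{k\polylog N}$.
\end{thrm}

\begin{proof}
Put $\delta=\epsilon/16$ and $U=nf(1)$. All tallies lie in a known affine
subspace of dimension $d$. Let $X$ be its intersection with $\{0,\dots,U\}^m$. A
point of the subspace is determined by $d$ suitable coordinates, so $X$ can be
listed by trying $(U+1)^d$ vectors.

Let $\HH$ consist of the forms $x_c-x_{c'}$, where $c$ precedes $c'$ in the
tie-breaking order. One test then tells which of two candidates beats the other.
Let $M$ be the power of two in $(2U,4U]$.

Fix $x\in X$. Let $W$ be its set of winners, and let $\sigma_i(x)=|W\cap C_i|/k$
be the seat share of party $i$. Put $h=\min\{k,\lceil4/\delta^2\rceil\}$. For a
set $A$ of $th$ candidates, let $W_A$ be the best $h$ members of $A$, and put
\[
\sigma_i^A(x)=|W_A\cap C_i|/h .
\]
The set $W_A$ can be found with $O(th)$ comparisons~\cite{BFPRT}. So
$\sigma_i^A$ is computed by a comparison tree of depth $D=O(th)$.

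Choose $A$ uniformly at random. We claim that
\begin{equation}
\label{eq:sample}
\E_A\big|\sigma_i^A(x)-\sigma_i(x)\big|\le\delta\qquad\text{for every }x\in X .
\end{equation}
If $h=k$, then $A$ contains all candidates and there is no error. Otherwise,
note that $W_A$ and $A\cap W$ are both initial segments of $A$ in the order of
the election. They therefore differ in $\big||A\cap W|-h\big|$ candidates, and
\[
h\,\big|\sigma_i^A-\sigma_i\big|\le\big||A\cap W|-h\big|
+\big||A\cap W\cap C_i|-h\sigma_i\big| .
\]
The two counts on the right are hypergeometric, with means $h$ and $h\sigma_i$
and variances at most $h$. So the right side has expectation at most
$2\sqrt h\le\delta h$, which proves~\eqref{eq:sample}.

Thus $\sigma_i$ is within $\delta$ of the $D$-mixture $\E_A\sigma_i^A$. Apply
Lemma~\ref{lem:net} to $\sigma_1,\dots,\sigma_t$, and note that
$\F(C_i,S)=k\,\E_S\sigma_i$. Up to a term that does not depend on $S$, each
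objective is $\pm\F(C_1,S)$ or $\pm\mathcal M(S)$. It changes by at most
$8\delta k$ if every share changes by at most $4\delta$.

Output the listed campaign with the best estimated objective. By (ii), its
estimate is at most $8\delta k$ below the optimum. By (i), its true value is at
most $8\delta k$ below its estimate. So it is $\epsilon$-optimal.

Finally, $M\le4N^2$, $|\HH|\le N^2$ and $\ln|X|=O(d\log N)$. Hence
$r\le(d+1)\epsilon^{-2}(\log N)^{O(th)}$, and Lemma~\ref{lem:net} gives the
stated time.
\end{proof}

The same argument applies to the probability of reaching a given number of
seats.

\begin{corollary}
\label{cor:majority}
In the setting of Theorem~\ref{thm:main}, let $p^*$ be the largest probability
with which a feasible campaign gives $C_1$ at least $s$ seats. In the time of
that theorem with $\epsilon^2$ in place of $\epsilon$, one can compute a
feasible campaign that gives $C_1$ more than $s-\epsilon k$ seats with
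probability at least $p^*-\epsilon$.
\end{corollary}

\begin{proof}
The function $g(y)=\min\{\epsilon,\max\{0,\,y-s/k+\epsilon\}\}$ is
$1$-Lipschitz. By~\eqref{eq:sample}, $g(\sigma_1)$ is within $\delta$ of the
mixture $\E_A\,g(\sigma_1^A)$. With $\delta=\epsilon^2/16$, Lemma~\ref{lem:net}
maximizes $\E_S\,g(\sigma_1)$ within $\epsilon^2$. It remains to note that
\[
\epsilon\,\mathbf 1_{k\sigma_1\ge s}\le g(\sigma_1)\le
\epsilon\,\mathbf 1_{k\sigma_1>s-\epsilon k}. \qedhere
\]
\end{proof}

\paragraph{Other voting rules}
The \emph{histogram} of an election records how many voters cast each of the
$m!$ rankings. A \emph{hyperplane rule}~\cite{XC,MPR} is given here by $D$
rational linear forms in the histogram, together with a table that determines
the winners from the set of forms that are nonnegative. For fixed $m$ and a
fixed tie-breaking order, a constant number of forms describes every scoring
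rule, $k$-Copeland, Chamberlin--Courant, and straight-party voting followed by
D'Hondt apportionment. The next theorem puts no bound on the coefficients, so it
also covers scoring functions with exponentially large values.

\begin{thrm}
\label{thm:hyper}
Fix $m,q,w$ and $D$. Given a hyperplane rule with $D$ forms and a rational
payoff in $[0,1]$ for each committee, one can compute a feasible campaign whose
expected payoff is within $\epsilon$ of the maximum, on every network of
treewidth at most $w$. One can also compute an $\epsilon$-optimal campaign for
each of the four problems. The algorithm is deterministic and runs in time
$\exp(\epsilon^{-3}\polylog n)$ times a polynomial in the input length.
\end{thrm}

\begin{proof}
Use the histogram as the tally, with $z=m!$ and $X=\{0,\dots,n\}^z$. We first
make the coefficients small. For a form $\ell$ of the rule, consider the
polyhedron of all $\lambda\in\mathbb{R}^z$ such that, for every $x\in X$,
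\[
\lambda\cdot x\ge0\ \text{ if }\ell(x)\ge0,\qquad
\lambda\cdot x\le-1\ \text{ if }\ell(x)<0 .
\]
It contains a positive multiple of $\ell$. Since $X$ spans $\mathbb{R}^z$, it
has a vertex. Multiply the vertex by the absolute value of the determinant of a
system that defines it. By Cramer's rule, the result is an integer point of the
polyhedron with entries at most $z!\,n^z$ in absolute value. Such a point can be
found by exhaustive search in polynomial time, and we use it in place of $\ell$.

Now $M$ and $|X|$ are polynomial in $n$. The payoff and the seat shares are
computed by comparison trees of depth $D$, so $r\le\epsilon^{-2}\polylog n$ for
$\delta=\epsilon/16$. Apply Lemma~\ref{lem:net} and select the best estimate, as
in Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Minor-closed classes}
Together, the algorithm and the planar lower bound give a classification.

\begin{corollary}
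\label{cor:dich}
Assume that some problem in $\NP$ has no deterministic quasi-polynomial
algorithm. Fix $k$, a minor-closed class $\mathcal G$ of graphs, and one of the
four problems, with two parties, one message and plurality. Then
$\epsilon$-optimal campaigns on networks in $\mathcal G$ can be computed in
deterministic quasi-polynomial time for every fixed $\epsilon$ if and only if
$\mathcal G$ has bounded treewidth.
\end{corollary}

\begin{proof}
Bounded treewidth suffices by Theorem~\ref{thm:main}. A minor-closed class of
unbounded treewidth contains every planar graph~\cite{RS}, and a
$\frac12$-optimal campaign distinguishes the two cases of
Theorem~\ref{thm:planar}.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

On networks of bounded treewidth with a fixed number of candidates and messages,
expected seats can be optimized up to any fixed additive error in
quasi-polynomial time, within the given budget. Unless $\NP$ has
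quasi-polynomial algorithms, no other minor-closed class allows this. For fixed
treewidth, error, and numbers of parties and messages, and polynomially bounded
integer scores, the time is $2^{k\polylog N}$. Under ETH, and for error at most
$1/5$, this exponent is optimal for constructive control up to the
polylogarithmic factor.

Three questions remain. The first is whether polynomial time suffices when $k$
and $\epsilon$ are both fixed; Corollary~\ref{cor:pad} excludes this only for
inverse polylogarithmic error. The second is whether the exact probability of a
majority, without the slack of Corollary~\ref{cor:majority}, can be additively
approximated in time $2^{\operatorname{poly}(k,\log N)}$. The third concerns
voters who react to the order in which messages arrive, which our model does not
cover.

\end{document}
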